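\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MF}{\mathfrak{M}_F}
\newcommand{\MFc}{\mathfrak{M}_F^{(\mathrm{cross})}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\op}{\mathrm{op}}

\title{An Elementary Proof of the Sparse Covariance Bounds\\ in the Vertical-Split Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents hold $d_1$ and $d_2$ coordinates of the same $m$ sub-Gaussian samples and send $B_1$ and $B_2$ bits to a server, which estimates their $s$-sparse cross-covariance. Tan and Han proved a minimax lower bound for this problem using a packing of signed partial permutation matrices and a conditional strong data processing inequality for Gaussian mixture channels. We give a short proof that needs neither tool. It places correlated signs on a uniformly random matching, and uses only the entropy chain rule, the power series of the binary entropy, the binomial theorem and Jensen's inequality. The communication and sample bounds come from the same calculation, with a better constant and under a weaker hypothesis. We also give short proofs of the accompanying full-covariance lower bound and achievability theorem.
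\end{abstract}

\section{Introduction}

When data are held by several parties, the accuracy of an estimator is limited both by the number of samples and by the number of bits the parties can send. In the \emph{horizontal} split each party holds some of the samples, and the effect of sparsity on mean estimation in that model was studied in \cite{GMN,BGMNW}. In the \emph{vertical} split each party holds some of the coordinates of every sample. The difficult quantity is then the cross-covariance, which neither party can estimate alone.

Rahmani, Yassaee and Aref \cite{RYA} determined the cost of estimating a dense covariance matrix in the vertical split, up to logarithmic factors. Tan and Han \cite{TH} treated cross-covariances with at most $s$ nonzero entries. Put $s'=\min\{s,d_1,d_2\}$. Their main result \cite[Theorem~4.3]{TH} shows that, for large $d_1d_2/s'$, a small Frobenius error $\varepsilon$ requires
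\[
m=\Omega\Big(\frac{\sigma^4s'\log(d_1d_2/s')}{\varepsilon^2}\Big),
\qquad
B_k=\Omega\Big(\frac{\sigma^4d_ks'\log(d_1d_2/s')}{\varepsilon^2}\Big).
\]

Their proof builds a greedy packing, randomizes it on both sides by signed permutations, and applies an averaged Fano inequality. Its analytic core is imported from \cite{RYA}. This is the conditional strong data processing inequality (C-SDPI) for Gaussian mixture channels, which rests on a tensorization theorem, the Geng--Nair doubling argument and an operator Jensen inequality. One may ask: \emph{does the sparse lower bound need this machinery?}

In this paper we show that it does not. The model allows all sub-Gaussian laws, so the hard instances may consist of signs. If the correlated features form a matching, each entry held by one agent is either irrelevant or a noisy copy of a single entry held by the other. The chain rule then measures the information in a message one entry at a time.

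\subsection{Main Contributions}

\begin{enumerate}[label=(\roman*)]
\item \textbf{An elementary proof of the main lower bound} (Theorem~\ref{thm:main} and Corollary~\ref{cor:TH}). We prove \cite[Theorem~4.3]{TH} in a slightly stronger form. The complete argument is Lemma~\ref{lem:dv} and Section~\ref{sec:lower}. It takes place on a finite probability space and quotes no contraction inequality or packing bound.
\item \textbf{Short proofs of the two companion theorems} (Theorems~\ref{thm:full} and~\ref{thm:upper}). We also recover the full-covariance lower bound and the achievability result \cite[Theorems~4.5 and~4.8]{TH}. Neither is needed for (i).
\end{enumerate}

\subsection{Related Work}

\paragraph{Estimation in the vertical split.}
The closest works are \cite{TH} and \cite{RYA}. From \cite{TH} we keep the idea of supporting the cross-covariance on a partial permutation. From \cite{RYA} we keep the use of fixed marginals and the resulting inequality \eqref{eq:fixed}. Correlated signs were used for a single pair of features by Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. Recent lower bounds under privacy constraints \cite{ZYHN} combine small-ball estimates with the C-SDPI.

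\paragraph{Entropy under binary noise.}
Lemma~\ref{lem:noise} is a coordinatewise form of the classical contraction for the binary symmetric channel \cite{AG}. Its proof is the chain-rule argument of Wyner and Ziv \cite{WZ}; see \cite{OS,Sam} for related refinements. Averaging chain-rule terms over a random set is the usual proof of Shearer's inequality \cite{CGFS}, and similar averaging over a hidden coordinate appears in \cite{GMN,Sha}. These techniques are not new. Our contribution is the observation that they suffice here.

\paragraph{Lower bounds without packings.}
Replacing a packing by a prior and a small-ball estimate is an established method \cite{DW,XR}. We use it in the form of the Donsker--Varadhan inequality. Appendix~\ref{app:self} is a version of the Shannon lower bound of rate--distortion theory.

\paragraph{Quantized covariance estimation.}
Our protocol shares paired differencing, nets for the diagonal blocks and the final projection with \cite{RYA,TH}. Truncating and quantizing individual entries before thresholding appears, for example, in \cite{CNW}.

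\subsection{Paper Organization}

Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and the standard facts we use, and Section~\ref{sec:results} states the results. The main lower bound is proved in Section~\ref{sec:lower} and achievability in Section~\ref{sec:upper}. Section~\ref{sec:disc} comments on the scope of the method. The diagonal blocks are treated in Appendix~\ref{app:self}.

\section{Problem Formulation}\label{sec:model}

\subsection{Data and Sparsity Model}

Let $d=d_1+d_2$. A random vector $Z=(X_1,X_2)\in\R^{d_1}\times\R^{d_2}$ is \emph{$\sigma$-sub-Gaussian} if
\[
\E e^{\langle a,Z-\E Z\rangle}\le e^{\sigma^2\|a\|_2^2/2}\qquad\text{for all }a\in\R^d.
\]
Write $C$ for its covariance matrix, $C_{kk}$ for the covariance of $X_k$, and $C_{21}\in\R^{d_2\times d_1}$ for the cross-covariance. For $1\le s\le d_1d_2$, the class $\mathcal P_s$ consists of the $\sigma$-sub-Gaussian laws whose $C_{21}$ has at most $s$ nonzero entries. Out of $m$ independent copies of $Z$, Agent $k$ receives the matrix $\bX_k\in\R^{d_k\times m}$ of copies of $X_k$.

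\subsection{Communication Model and Minimax Objective}

Agent $k$ sends a message $M_k$, which is a function of $\bX_k$ with at most $2^{B_k}$ values. From $M=(M_1,M_2)$ the server computes either a matrix $\hat C_{21}$ or a positive semidefinite matrix $\hat C$. With infima over all such schemes, the two minimax risks are
\[
\MFc=\inf\sup_{P\in\mathcal P_s}\E\|\hat C_{21}-C_{21}\|_F,
\qquad
\MF=\inf\sup_{P\in\mathcal P_s}\E\|\hat C-C\|_F.
\]
Restricting $\hat C$ to a block shows that $\MF\ge\MFc$.

\subsection{Notation}

Entropy $H$, mutual information $I$ and $\log$ are in base $2$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $[N]=\{1,\dots,N\}$. A \emph{sign} is a $\{\pm1\}$-valued random variable, and it is \emph{fair} if its mean is zero. Throughout,
\[
s'=s\wedge d_1\wedge d_2,\qquad
\Lambda=\log\frac{d_1d_2}{s'},\qquad
n=m\wedge\frac{B_1}{d_1}\wedge\frac{B_2}{d_2}.
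\]
The number $n$ acts as an effective sample size. If $n=0$ we read $\Lambda/n$ as $\infty$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Donsker--Varadhan Inequality}

\begin{lemma}\label{lem:dv}
Let $U$ and $M$ be random variables, with $M$ taking finitely many values, and let $f$ be bounded and measurable. Then
\[
\E f(U,M)\le I(U;M)+\log\max_z\E\,2^{f(U,z)}.
\]
\end{lemma}

\begin{proof}
Let $p(z)$ and $p(z\mid U)$ be the law of $M$ and its conditional law. By Jensen's inequality,
\[
\E f(U,M)-I(U;M)=\E\log\frac{2^{f(U,M)}p(M)}{p(M\mid U)}\le\log\sum_zp(z)\,\E\,2^{f(U,z)}.\qedhere
\]
\end{proof}

\subsection{Facts Used Only for the Companion Theorems}

\begin{enumerate}[label=(F\arabic*)]
\item A centered $1$-sub-Gaussian scalar $x$ satisfies $\E x^2\le1$ and $\E e^{x^2/4}\le\sqrt2$, and hence $\E x^4\le16$; see \cite[Theorem~2.6]{Wai}.
\item There is a universal $c_1$ with the following property. Suppose each of $\bar Y_1,\dots,\bar Y_R$, with $R\ge2$, is an average of $t\ge\log R$ i.i.d.\ variables $Y$ satisfying $\E e^{|Y|/4}\le2$. Then
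\[
\E\max_j|\bar Y_j-\E\bar Y_j|\le c_1\sqrt{(\log R)/t}.
\]
Indeed, $\E e^{\lambda(Y-\E Y)}\le e^{c\lambda^2}$ for $|\lambda|\le1/c$, with $c$ universal \cite[Proposition~2.7.1]{Ver}. For $0<\lambda\le1/c$, Jensen's inequality bounds the expected maximum by $\ln(2R)/(\lambda t)+c\lambda$. Take $\lambda=c^{-1}\sqrt{(\log R)/t}$.
\item A Euclidean ball of radius $\rho$ in dimension $N$ has an $\omega$-net with at most $(1+2\rho/\omega)^N$ points \cite[Corollary~4.2.13]{Ver}.
\item A $p\times p$ matrix $W$ with independent standard normal entries has $\E\|W\|_\op\le2\sqrt p$ \cite[Theorem~7.3.1]{Ver}.
\end{enumerate}

\section{Main Results}\label{sec:results}

\subsection{Lower Bounds}

\begin{theorem}[Cross-covariance lower bound]\label{thm:main}
If $\Lambda\ge3$, then
\[
\MFc\ge\frac{\sigma^2\sqrt{2s'}}{32}\left(\sqrt{\frac{\Lambda}{n}}\wedge1\right).
\]
\end{theorem}

\begin{corollary}[{\cite[Theorem~4.3]{TH}}]\label{cor:TH}
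Let $L=\frac34\log(2d_1d_2)-\log s'-\log(4e)$. If $s'L\ge4$, then
\[
\MFc\ge\frac{\sigma^2}{32}\left[\left(\sqrt{s'L\Big(\frac{d_1}{B_1}\vee\frac{d_2}{B_2}\Big)}\vee\sqrt{\frac{s'L}{m}}\right)\wedge\sqrt{s'}\right].
\]
\end{corollary}

\begin{proof}
The right side equals $\frac{\sigma^2\sqrt{s'}}{32}(\sqrt{L/n}\wedge1)$. Since $L>0$, we have $\frac34\log(2d_1d_2)>\log(4e)>3$. Therefore $\Lambda-L=\frac14\log(2d_1d_2)+\log(2e)>3$. Thus $\Lambda>3$ and $\Lambda>L$, and Theorem~\ref{thm:main} applies.
\end{proof}

The diagonal blocks contribute two further terms to the risk for the full matrix.

\begin{theorem}[Full-covariance lower bound]\label{thm:full}
For all parameters and for $k=1,2$,
\[
\MF\ge\MFc\ \vee\ \frac{\sigma^2}{125}\Big(\frac{d_k}{\sqrt m}\wedge\sqrt{d_k}\Big)\ \vee\ \frac{\sigma^2}{44}\sqrt{d_k}\,2^{-2B_k/d_k^2}.
\]
\end{theorem}

The last two terms are at least $\frac{\sigma^2}{7168}(d_k/\sqrt m\wedge\sqrt{2d_k})$ and $\frac{\sigma^2}{56}\sqrt{d_k}\,2^{-16B_k/d_k^2}$, respectively. Together with Corollary~\ref{cor:TH}, this gives \cite[Theorem~4.5]{TH}.

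\subsection{Achievability}

\begin{theorem}[{\cite[Theorem~4.8]{TH}}]\label{thm:upper}
There are universal constants $C_2,C_3$ for which the following holds. Let $d_1d_2\ge2$ and $0<\tilde\varepsilon=\varepsilon/(\sigma^2\sqrt d)\le1$, and put
\[
\nu=\left\lceil C_2\Big(d+\frac{\sigma^4s\log(d_1d_2)}{\varepsilon^2}\Big)\right\rceil,
\qquad
\beta=2\vee\left\lceil\log\frac{C_3\sigma^2\sqrt s}{\varepsilon}\right\rceil.
\]
Suppose that $m\ge2(\lceil2^{19}d/\tilde\varepsilon^2\rceil\vee\nu)$ and $B_k\ge\beta d_k\nu+\lceil2d_k^2\log(528/\tilde\varepsilon)\rceil$ for $k=1,2$. Then some scheme has $\E\|\hat C-C\|_F\le\varepsilon$ for every law in $\mathcal P_s$.
\end{theorem}

The statement in \cite{TH} allows one more bit per agent for an error flag, which we do not need.

\section{Proof of the Main Lower Bound}\label{sec:lower}

\subsection{Proof Architecture}

We hide a random matching in the data. A fixed guess shares few edges with it, and the messages carry too little information to improve much on a fixed guess. The table shows what each step replaces.

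\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Section & Step & Replaces in \cite{TH}\\
\midrule
\ref{sec:overlap} & One binomial sum & Greedy packing\\
\ref{sec:family} & Signs on a uniform matching & Gaussian family with auxiliary randomization\\
\ref{sec:info} & Entropy chain rule & C-SDPI, tensorization, separate sample bound\\
\ref{sec:assembly} & Lemma~\ref{lem:dv} & Standard and averaged Fano inequalities\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Overlap with a Random Matching}\label{sec:overlap}

A \emph{matching} is a subset of $[d_2]\times[d_1]$ with at most one element in each row and each column. Let $\mathcal V$ be the set of all matchings of size $s'$, and let $V$ be uniform on $\mathcal V$.

\begin{lemma}\label{lem:overlap}
For every $v\in\mathcal V$ we have $\E\,2^{\Lambda|V\cap v|}\le e^{s'}$.
\end{lemma}

\begin{proof}
There are $\binom{d_1}{r}\binom{d_2}{r}r!$ matchings of size $r$. Exactly $\binom{s'}{r}$ of them lie in $V$, and by symmetry each is equally likely to do so. Put $u=2^\Lambda=d_1d_2/s'$. Since $u^{|V\cap v|}\le(1+u)^{|V\cap v|}=\sum_{A\subseteq V\cap v}u^{|A|}$,
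\[
\E\,u^{|V\cap v|}
\le\sum_{A\subseteq v}u^{|A|}\,\mathbb P(A\subseteq V)
=\sum_{r=0}^{s'}\frac{u^r}{r!}\,\frac{\binom{s'}{r}^2}{\binom{d_1}{r}\binom{d_2}{r}}
\le\sum_{r\ge0}\frac1{r!}\Big(\frac{u\,s'^2}{d_1d_2}\Big)^r=e^{s'}.
\]
The last inequality uses $\binom{s'}{r}/\binom{d_k}{r}\le(s'/d_k)^r$.
\end{proof}

\subsection{The Hypothesis Family}\label{sec:family}

Fix $0<\delta\le1/2$. For $v\in\mathcal V$, draw $(x,y)\in\{\pm1\}^{d_1}\times\{\pm1\}^{d_2}$ with probability
\[
2^{-d}\prod_{(j,i)\in v}(1+\delta\,y_jx_i),
\]
and let $P_v$ be the law of $(X_1,X_2)=\frac{\sigma}{\sqrt2}(x,y)$. Thus each matched pair consists of two fair signs with correlation $\delta$, each unmatched coordinate is a fair sign, and these pieces are independent. In particular, $x$ and $y$ are each uniform, whatever $v$ is. Moreover,
\[
C_{21}=\frac{\sigma^2\delta}{2}E_v,
\]
where $E_v$ is the $0$--$1$ matrix with support $v$. By Cauchy--Schwarz and $\cosh t\le e^{t^2/2}$,
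\[
\E e^{\langle a,X_1\rangle+\langle b,X_2\rangle}
\le\big(\E e^{2\langle a,X_1\rangle}\,\E e^{2\langle b,X_2\rangle}\big)^{1/2}
\le e^{\sigma^2(\|a\|_2^2+\|b\|_2^2)/2}.
\]
Hence $P_v\in\mathcal P_s$. From now on, the $m$ samples are drawn independently from $P_v$ given $V=v$.

\subsection{Information in the Messages}\label{sec:info}

The next lemma divides the entropy of a message among the entries of its input. A noisy copy of an entry recovers at most a fraction $\delta^2$ of that entry's share.

\begin{lemma}\label{lem:noise}
Let $\xi$ be uniform on $\{\pm1\}^N$ and let $F$ be a function of $\xi$. Let $\zeta_\ell=\theta_\ell\xi_\ell$, where $\theta_1,\dots,\theta_N$ are i.i.d.\ signs of mean $\delta$, independent of $\xi$. Put $w_\ell=1-H(\xi_\ell\mid F,\xi_{<\ell})$. Then
\[
\sum_{\ell=1}^Nw_\ell=H(F),
\qquad\text{and}\qquad
I(F;\zeta_T)\le\delta^2\sum_{\ell\in T}w_\ell\quad\text{for every }T\subseteq[N].
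\]
\end{lemma}

\begin{proof}
The chain rule gives $\sum_\ell w_\ell=H(\xi)-H(\xi\mid F)=H(F)$. A sign of mean $a\in[-1,1]$ has entropy $1-\phi(a)$, where
\[
\phi(a)=\frac{1+a}{2}\log(1+a)+\frac{1-a}{2}\log(1-a)=\frac1{\ln2}\sum_{r\ge1}\frac{a^{2r}}{2r(2r-1)}.
\]
Comparing terms shows that $\phi(\delta a)\le\delta^2\phi(a)$.

Let $a_\ell=\E[\xi_\ell\mid F,\xi_{<\ell}]$, so that $w_\ell=\E\phi(a_\ell)$. The triple $(F,\xi_{<\ell},\theta_{<\ell})$ determines $\zeta_{<\ell}$, and given this triple the sign $\zeta_\ell$ has mean $\delta a_\ell$. Since $\zeta_T$ is uniform and conditioning reduces entropy,
\begin{align*}
I(F;\zeta_T)&=\sum_{\ell\in T}\big[1-H(\zeta_\ell\mid F,\zeta_{T\cap[\ell-1]})\big]\\
&\le\sum_{\ell\in T}\big[1-H(\zeta_\ell\mid F,\xi_{<\ell},\theta_{<\ell})\big]
=\sum_{\ell\in T}\E\phi(\delta a_\ell)\le\delta^2\sum_{\ell\in T}w_\ell.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:info}
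Every scheme satisfies $I(V;M)\le\delta^2s'n$.
\end{proposition}

\begin{proof}
The law of $\bX_k$ does not depend on $V$, so $H(M_k)=H(M_k\mid V)$. Hence
\begin{equation}\label{eq:fixed}
I(V;M)\le H(M_1)+H(M_2)-H(M_1,M_2\mid V)=I(M_1;M_2\mid V).
\end{equation}
Let $\xi$ list the signs of the $N=md_1$ entries of $\bX_1$ in a fixed order, and apply Lemma~\ref{lem:noise} with $F=M_1$. The weights $w_\ell$ depend on the encoder but not on the matching.

Let $T(v)\subseteq[N]$ index the entries whose feature is matched by $v$. Given $V=v$, the signs of $\bX_2$ consist of the noisy copies $\zeta_{T(v)}$ and of fair signs independent of everything else. By data processing, $I(M_1;M_2\mid V=v)\le I(M_1;\zeta_{T(v)})$. Each $\ell$ belongs to $T(V)$ with probability $s'/d_1$, so
\[
I(M_1;M_2\mid V)\le\delta^2\,\E\sum_{\ell\in T(V)}w_\ell
=\frac{\delta^2s'}{d_1}H(M_1)\le\delta^2s'\Big(\frac{B_1}{d_1}\wedge m\Big).
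\]
The last step holds because $M_1$ has at most $2^{B_1}$ values and is a function of $md_1$ signs. The construction is symmetric in the two agents, so the same bound holds with $B_2/d_2$.
\end{proof}

\subsection{Assembly of the Bound}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a scheme and take $\delta=\frac12(\sqrt{\Lambda/n}\wedge1)$. Proposition~\ref{prop:info} gives $I(V;M)\le s'\Lambda/4$.

Let $\hat V=\hat V(M)$ minimize $\|\hat C_{21}-\frac{\sigma^2\delta}{2}E_v\|_F$ over $v\in\mathcal V$, and let $K=|V\cap\hat V|/s'$ be the fraction of edges it gets right. Apply Lemma~\ref{lem:dv} with $f(v,z)=\Lambda|v\cap\hat V(z)|$, and then Lemma~\ref{lem:overlap}. Since $\Lambda\ge3>2\log e$,
\[
\E K\le\frac{I(V;M)+s'\log e}{s'\Lambda}\le\frac14+\frac12.
\]
By the choice of $\hat V$ and the triangle inequality,
\[
2\,\|\hat C_{21}-C_{21}\|_F\ge\frac{\sigma^2\delta}{2}\|E_{\hat V}-E_V\|_F
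=\frac{\sigma^2\delta}{2}\sqrt{2s'(1-K)}\ge\frac{\sigma^2\delta\sqrt{2s'}}{2}\,(1-K).
\]
Taking expectations gives $\E\|\hat C_{21}-C_{21}\|_F\ge\sigma^2\delta\sqrt{2s'}/16$. The worst-case risk is at least this average over $V$, and substituting $\delta$ proves the theorem.
\end{proof}

\section{Achievability Protocol and Proof}\label{sec:upper}

We prove Theorem~\ref{thm:upper}. Rescale so that $\sigma=1$, and assume $C_2\ge6$.

\subsubsection*{Step 1: Centering}
The agents replace consecutive disjoint pairs of samples $Z,Z'$ by $(Z-Z')/\sqrt2$. This yields $m'=\lfloor m/2\rfloor\ge\nu\vee2^{19}d^2/\varepsilon^2$ independent, centered, $1$-sub-Gaussian samples with covariance $C$. Only these samples are used below.

\subsubsection*{Step 2: Diagonal Blocks}
Since $\|C\|_\op\le1$, the block $C_{kk}$ lies in the Frobenius ball of radius $\sqrt d$ in the space of symmetric matrices. By (F3), this ball has an $(\varepsilon/8)$-net with at most $(17/\tilde\varepsilon)^{d_k^2}$ points. Agent $k$ computes the average $\tilde C_{kk}$ of $X_kX_k^\top$ over the $m'$ samples and sends the nearest net point $\hat C_{kk}$. This fits in the second term of the bit budget. By (F1), each entry of $\tilde C_{kk}$ has variance at most $16/m'$, so
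\[
\E\|\hat C_{kk}-C_{kk}\|_F\le2\,\E\|\tilde C_{kk}-C_{kk}\|_F+\frac\varepsilon8
\le\frac{8d_k}{\sqrt{m'}}+\frac\varepsilon8\le\frac\varepsilon4.
\]

\subsubsection*{Step 3: Scalar Quantization}
Let $\eta=2^{-\beta}$. For $x\in\R$, let $q(x)$ be the point of the grid $\eta\mathbb Z\cap[-1/\eta,1/\eta]$ that is closest to $x$ among those between $0$ and $x$. Considering $|x|\le1/\eta$ and $|x|>1/\eta$ separately gives
\[
|q(x)|\le|x|,\qquad|q(x)-x|\le\eta(1+x^2).
\]
The grid has $2\cdot4^\beta+1\le2^{3\beta}$ points. Each agent applies $q$ to every entry of its first $t=\lfloor\nu/3\rfloor$ samples and sends the results, using at most $\beta d_k\nu$ bits. The server forms the average $\tilde C_{21}$ of $q(X_2)q(X_1)^\top$ over these samples.

For coordinates $x$ of $X_1$ and $y$ of $X_2$, Cauchy--Schwarz and (F1) give
\[
|\E[q(x)q(y)]-\E[xy]|\le\eta\,\E\big[|x|(1+y^2)+|y|(1+x^2)\big]\le10\eta
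\]
and $\E e^{|q(x)q(y)|/4}\le\E e^{(x^2+y^2)/8}\le\sqrt2$. Also $t\ge\nu/6\ge d\ge\log(d_1d_2)$. Writing $\|\cdot\|_{\max}$ for the largest absolute entry, we obtain from (F2)
\[
\E\|\tilde C_{21}-C_{21}\|_{\max}\le10\eta+c_1\sqrt{\frac{\log(d_1d_2)}{t}}
\le\Big(\frac{10}{C_3}+c_1\sqrt{\frac6{C_2}}\Big)\frac{\varepsilon}{\sqrt s}\le\frac{\varepsilon}{12\sqrt s},
\]
once the universal constants $C_2$ and $C_3$ are large enough.

\subsubsection*{Step 4: Reconstruction}
The server takes $\hat C_{21}$ to be a nearest $s$-sparse matrix to $\tilde C_{21}$ in $\|\cdot\|_{\max}$, obtained by keeping the $s$ entries of largest modulus. Since $C_{21}$ is itself $s$-sparse, $\hat C_{21}-C_{21}$ has at most $2s$ nonzero entries, each of modulus at most $2\|\tilde C_{21}-C_{21}\|_{\max}$. Therefore
\[
\E\|\hat C_{21}-C_{21}\|_F\le2\sqrt{2s}\cdot\frac{\varepsilon}{12\sqrt s}\le\frac\varepsilon4.
\]
The symmetric matrix with blocks $\hat C_{11},\hat C_{21}^\top,\hat C_{21},\hat C_{22}$ thus has expected error at most $\varepsilon$. The server outputs its Frobenius projection onto the positive semidefinite cone. This cone is closed and convex and contains $C$, so the projection does not increase the error. \qed

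\section{Discussion}\label{sec:disc}

Each factor in the information bound $\delta^2(s'/d_k)H(M_k)$ has a direct meaning. The agent spreads $H(M_k)$ bits over its entries without knowing the matching. On average a fraction $s'/d_k$ falls on matched entries, and at most a fraction $\delta^2$ of that survives the noise.

\paragraph{Gaussian data.}
The hard instances in \cite{TH} are Gaussian, although the theorem concerns all of $\mathcal P_s$. Our argument also covers the Gaussian subclass if one quotes the scalar inequality of Erkip and Cover \cite{EC}. It states that $I(U;\zeta)\le\delta^2I(U;\xi)$ whenever $(\xi,\zeta)$ is a standard normal pair with correlation $\delta$ and $U\to\xi\to\zeta$ is a Markov chain. Use such pairs in Section~\ref{sec:family}. Applying the inequality with $U=(F,\xi_{<\ell})$ proves Lemma~\ref{lem:noise} with $w_\ell=I(\xi_\ell;F,\xi_{<\ell})$. The sample term then follows from \eqref{eq:fixed} and $I(\bX_1;\bX_2\mid V)=-\frac{s'm}{2}\log(1-\delta^2)\le\delta^2s'm$.

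\paragraph{Limits of the method.}
We have not reproved the C-SDPI of \cite{RYA}, which covers channels that mix coordinates. Our argument relies on each feature having at most one partner. For this reason the bound, like that of \cite{TH}, stops growing with $s$ at $s=d_1\wedge d_2$.

\begin{thebibliography}{99}

\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann.\ Probab.} 4, 1976.

\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L.~Nguyen and D.~P.~Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.

\bibitem{CNW} J.~Chen, M.~K.~Ng and D.~Wang. Quantizing heavy-tailed data in statistical estimation: (near) minimax rates, covariate quantization, and uniform recovery. arXiv:2212.14562.

\bibitem{CGFS} F.~R.~K.~Chung, R.~L.~Graham, P.~Frankl and J.~B.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{J.\ Combin.\ Theory Ser.\ A} 43, 1986.

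\bibitem{DW} J.~C.~Duchi and M.~J.~Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

\bibitem{EC} E.~Erkip and T.~M.~Cover. The efficiency of investment information. \emph{IEEE Trans.\ Inform.\ Theory} 44, 1998.

\bibitem{GMN} A.~Garg, T.~Ma and H.~L.~Nguyen. On communication cost of distributed statistical estimation and dimensionality. \emph{NIPS}, 2014.

\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019. arXiv:1901.09100.

\bibitem{OS} O.~Ordentlich and O.~Shayevitz. Minimum MS.\ E.\ Gerber's lemma. arXiv:1506.00253.

\bibitem{RYA} M.~R.~Rahmani, M.~H.~Yassaee and M.~R.~Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

\bibitem{Sam} A.~Samorodnitsky. On the entropy of a noisy function. arXiv:1508.01464.

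\bibitem{Sha} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NIPS}, 2014. arXiv:1311.3494.

\bibitem{TH} J.~Y.~Tan and G.~Han. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}, first edition. Cambridge University Press, 2018.

\bibitem{Wai} M.~J.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.

\bibitem{WZ} A.~D.~Wyner and J.~Ziv. A theorem on the entropy of certain binary sequences and applications: Part~I. \emph{IEEE Trans.\ Inform.\ Theory} 19, 1973.

\bibitem{XR} A.~Xu and M.~Raginsky. Information-theoretic lower bounds on Bayes risk in decentralized estimation. arXiv:1607.00550.

\bibitem{ZYHN} R.~Zare Moayedi, M.~H.~Yassaee, P.~Halvachi and A.~Najafi. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.

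\end{thebibliography}

\appendix
\section{Self-Covariance Lower Bounds}\label{app:self}

We prove the last two terms of Theorem~\ref{thm:full} with a single family of priors. Fix $k$, and put $p=d_k$ and $N=p(p+1)/2$.

\paragraph{The prior.}
With $W$ as in (F4), the matrix $G=(W+W^\top)/2$ is a standard Gaussian vector in the $N$-dimensional space of symmetric matrices with the Frobenius norm. By (F4) and Markov's inequality, $\|G\|_\op\le4\sqrt p$ with probability at least $1/2$. Let $S$ be $G$ conditioned on this event. Its density is at most $2(2\pi)^{-N/2}$. For $0<\tau\le1$, let $X_k$ given $S$ be centered Gaussian with covariance
\[
C_{kk}=\frac{\sigma^2}{2}\Big(I_p+\frac{\tau}{4\sqrt p}\,S\Big),
\]
and let the other agent's data be zero. This law is in $\mathcal P_s$, because $0\preceq C_{kk}\preceq\sigma^2I_p$ and $C_{21}=0$. Given a scheme, define $\hat S$ from $\hat C_{kk}$ by the same affine relation, and put $J=I(S;M)$.

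\paragraph{Risk in terms of information.}
Let $g$ be a standard normal scalar. For symmetric $A$ and $\lambda>0$, integration in polar coordinates and the duplication formula for $\Gamma$ give
\[
\E e^{-\lambda\|S-A\|_F}\le\frac{2}{(2\pi)^{N/2}}\int_{\R^N}e^{-\lambda\|x\|_2}\,dx
=\frac{2\,N!}{\lambda^N\,2^{N/2}\,\Gamma(N/2+1)}
=\frac{2\,\E|g|^N}{\lambda^N}\le2\Big(\frac{\sqrt N}{\lambda}\Big)^N.
\]
The last step uses $(\E|g|^N)^2\le\E g^{2N}=1\cdot3\cdots(2N-1)\le N^N$. Apply Lemma~\ref{lem:dv} with $2^{f}=e^{-\lambda\|S-\hat S\|_F}$ and $\lambda=e\sqrt N\,2^{(J+1)/N}$. This yields
\[
\E\|S-\hat S\|_F\ge\frac N\lambda=\frac{\sqrt N\,2^{-1/N}}{e}\,2^{-J/N}\ge\frac{p}{2e}\,2^{-2J/p^2}.
\]
Here $\sqrt N\,2^{-1/N}\ge p/2$ is an equality for $p=1$, and otherwise follows from $N\ge p^2/2$ and $N\ge2$. Since $16e<44$,
\begin{equation}\label{eq:self}
\E\|\hat C-C\|_F\ge\frac{\sigma^2\tau}{8\sqrt p}\,\E\|S-\hat S\|_F\ge\frac{\sigma^2\tau\sqrt p}{44}\,2^{-2J/p^2}.
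\end{equation}

\paragraph{The communication term.}
The other agent's message is constant, so $J\le B_k$. Taking $\tau=1$ in \eqref{eq:self} gives the last term of Theorem~\ref{thm:full}.

\paragraph{The sample term.}
Take $\tau=\frac12(\sqrt{p/m}\wedge1)$, and let $\mu_1,\dots,\mu_p\in[-\tau,\tau]$ be the eigenvalues of $\tau S/(4\sqrt p)$. Mutual information is at most the average divergence from any fixed law. Comparing each sample with the centered Gaussian of covariance $\frac{\sigma^2}{2}I_p$, and using $\mu-\ln(1+\mu)\le\mu^2$ for $|\mu|\le1/2$, we get
\[
J\le I(S;\bX_k)\le\frac{m\log e}{2}\,\E\sum_{i=1}^p\big(\mu_i-\ln(1+\mu_i)\big)\le mp\tau^2\le\frac{p^2}{4}.
\]
Since $88\sqrt2<125$, inequality \eqref{eq:self} now gives $\MF\ge\frac{\sigma^2}{125}(p/\sqrt m\wedge\sqrt p)$. \qed

\end{document}
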